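\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Solving Ridge Regression as Fast as with the Best\\ Diagonal-plus-Low-Rank Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve ridge regression, and positive definite systems in general, within polylogarithmic factors of the time that current fast solvers guarantee when they are handed the best diagonal-plus-low-rank preconditioner. Neither the preconditioner nor its rank is known to the algorithm. For nonsymmetric systems, the same method competes with the best simultaneous scaling of rows and columns of polynomial range.
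\end{abstract}

\section{Introduction}
Given examples $x_1,\ldots,x_n\in\R^d$, labels $y_1,\ldots,y_n\in\R$ and $\lambda>0$, ridge regression asks for the minimizer of
\begin{equation}\label{eq:ridge}
L(w)=\frac1{2n}\sum_{i=1}^n(w^\top x_i-y_i)^2+\frac\lambda2\|w\|^2 .
\end{equation}
This is a linear system $Aw=b$, where $A=C+\lambda I$ and $C=\frac1n\sum_i x_ix_i^\top$. When $d$ is too large to factorize $A$, one uses iterative methods, whose cost depends on the spectrum. For a positive definite (pd) matrix $H$ with eigenvalues $\lambda_1(H)\ge\cdots\ge\lambda_d(H)$, let
\[
\kappa_k(H)=\lambda_{k+1}(H)/\lambda_d(H)\qquad(0\le k<d)
\]
be the condition number that remains after the $k$ largest eigenvalues are discarded. For $k\ge d$ we put $\kappa_k(H)=1$.

Gonen, Orabona and Shalev-Shwartz \cite{gos} showed that a few large eigenvalues need not slow down stochastic solvers. Their preconditioner is a multiple of the identity plus a matrix of rank $k$. Later work removed most of the cost of building it. Derezi\'nski and Sidford \cite{ds} solve (\ref{eq:ridge}), for any $k$, in time
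\begin{equation}\label{eq:old}
\tO\Big(N+k^\omega+d\sum_{j=k}^{d-1}\sqrt{\kappa_j(A)}\Big),
\end{equation}
where $N$ is the size of the input in sparse form and $\omega$ is the exponent of matrix multiplication.

These bounds are motivated by data in which a few strong factors drive all the features. For such data, however, $C$ is close to a low-rank matrix plus a \emph{diagonal} matrix, which holds the noise level of each feature. If the noise levels are very different, $\kappa_k(A)$ can remain huge until $k$ is proportional to $d$. Standardizing the features does not repair this, because the variances are dominated by the factors (see Section~\ref{sec:gain}). The appropriate benchmark is
\begin{equation}\label{eq:star}
\kappa_k^\star=\inf_{D\text{ diagonal, pd}}\kappa_k(A_D),\qquad A_D=D^{-1/2}AD^{-1/2}.
\end{equation}
It equals the best condition number achievable by a preconditioner $D+E$, with $D$ diagonal and pd and $E\succeq0$ of rank at most $k$ (Lemma~\ref{lem:bench}).

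As \cite{gos} point out, a good preconditioner is of no use if finding it is as hard as the original problem. Here $D$ and $E$ have to be chosen together, and even exact decomposition into a diagonal and a low-rank part is NP-hard \cite{tvz}.

We show that the search nevertheless costs only polylogarithmic factors. We reduce it to a small number of linear systems, each of which is \emph{already} almost as easy as the optimally preconditioned one. As a consequence, every $\kappa_j(A)$ in (\ref{eq:old}) can be replaced by $\kappa_j^\star$.

\section{Main Result}\label{sec:main}
We assume that $d\ge2$ and that $A$ is normalized so that $\Gamma^{-1}I\preceq A\preceq I$ for a known $\Gamma\ge2$. For (\ref{eq:ridge}), divide by $\tr(C)+\lambda$ and take $\Gamma=2+\tr(C)/\lambda$. An \emph{$\epsilon$-solution} of $Hw=v$ is a vector with $\|w-H^{-1}v\|_H\le\epsilon\|H^{-1}v\|_H$, where $\|u\|_H^2=u^\top Hu$. For (\ref{eq:ridge}) this means $L(w)-\min L\le\epsilon^2(L(0)-\min L)$. Time counts operations on real numbers, and $\tO$ hides powers of $\log(nd\Gamma/\epsilon)$.

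\begin{theorem}\label{thm:main}
Let $A$ be the matrix of (\ref{eq:ridge}), or any pd matrix given by its entries. With probability at least $9/10$, an $\epsilon$-solution of $Aw=b$ can be found in time
\begin{equation}\label{eq:new}
\tO\Big(N+\min_{0\le k<d}\Big\{k^\omega+d\sum_{j=k}^{d-1}\sqrt{\kappa_j^\star}\Big\}\Big).
\end{equation}
Alternatively, it can be found with $\tO(\min_k\{k+\sqrt{\kappa_k^\star}\})$ products of $A$ with a vector and $\tO(d)$ further operations per product. The algorithms are given neither $k$ nor any $\kappa_j^\star$.
\end{theorem}

In particular, suppose that $A$ is within a constant spectral factor of \emph{some} matrix $D+E$ as above. Then the time is $\tO(N+d^2+k^\omega)$. For dense inputs with $n\ge d$, this is nearly linear up to $k=d^{2/\omega}$. No incoherence or identifiability assumption is made on $D$ and $E$.

The number of products cannot be improved in general beyond logarithmic factors. Systems of dimension $q$ and condition number $O(q^2)$ already require $\tilde\Omega(q)$ products \cite{bhsw}.

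Theorem~\ref{thm:main} follows from a reduction that works with any solver.

\begin{theorem}\label{thm:red}
Let $\gamma\in(0,1]$, and let $(k_\ell,t_\ell)$, $\ell\in[m]$, be given pairs with $0\le k_\ell<d$ and $t_\ell\ge\kappa^\star_{k_\ell}$. There are an integer $Q=\poly(m,1/\gamma,\log(d\Gamma))$ and an algorithm for which the following holds with probability at least $0.99$.
\begin{enumerate}
\item It outputs a diagonal pd matrix $D$ such that
\[
\kappa_{\lfloor(1+\gamma)k_\ell\rfloor}(A_D)\le 600\,m^2t_\ell/\gamma\qquad\text{for all }\ell .
\]
\item It accesses $A$ only by asking for $e^{-Q}$-solutions of at most $Q$ linear systems, and it performs $O(Qd)$ other operations. Each system has a matrix $H=A_{D'}+\tau I$, with $D'$ diagonal and pd and $\tau\ge1$, that satisfies
\begin{equation}\label{eq:easy}
\kappa_{Qk_\ell}(H)\le Q\,t_\ell\qquad\text{for all }\ell .
\end{equation}
\end{enumerate}
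\end{theorem}

For a single pair and constant $\gamma$, the target condition number is met up to a constant factor, with rank $(1+\gamma)k$. For several pairs, one matrix $D$ meets all the targets, although each $\kappa^\star_{k_\ell}$ is optimized separately.

A nonsymmetric system can be scaled on both sides. The method handles this case as well.

\begin{theorem}\label{thm:two}
Let $B\in\R^{d\times d}$ satisfy $\Gamma^{-1}I\preceq B^\top B\preceq I$. Let $D_1,D_2$ be unknown diagonal matrices with diagonal entries in $[1/\Gamma,\Gamma]$, and let $\sigma_1\ge\cdots\ge\sigma_d$ be the singular values of $D_1BD_2$. Each of the following tasks can be done with probability at least $9/10$.
\begin{enumerate}
\item Find $w$ with $\|Bw-b\|\le\epsilon\|b\|$ in time $\tO(\min_k\{k^\omega+d\sum_{i>k}\sigma_i/\sigma_d\})$, or with $\tO(\min_k\{k+\sigma_{k+1}/\sigma_d\})$ products with $B$ and $B^\top$.
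\item Given $t\ge\sigma_1/\sigma_d$ and $\gamma\in(0,1]$, find a row and column scaling of $B$ with condition number at most $e^\gamma t$. This takes $\tO(t\cdot\poly(1/\gamma))$ products, or time $\tO(d^\omega\poly(1/\gamma))$.
\end{enumerate}
\end{theorem}

\subsection{Main challenges and perspective}
The proof has to overcome four obstacles.
\begin{itemize}
\item The number of eigenvalues above a threshold is not a convex function of the scaling. We charge each eigenvalue the logarithm of its excess instead. This gives a potential that is convex in $\log D$ and to which an outlier contributes only a polylogarithmic amount.
\item The number of steps must not grow polynomially with $d$, $k$ or $\kappa_k^\star$. We prove that the potential is smooth in the $\ell_\infty$ norm, with a constant proportional to its own value. The reason is that it extends to a holomorphic function with nonnegative real part.
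\item A gradient requires linear solves at the current scaling, which may be poor. We therefore start from a scaling that makes all eigenvalues small, and slowly raise the penalty on small eigenvalues. The top of the spectrum stays under control throughout. The bottom does no harm, since only shifted systems are solved.
\item The potential alone loses a polylogarithmic factor in the rank. An exchange argument, which averages in $D$ rather than in $\log D$, reduces this factor to $1+\gamma$.
\end{itemize}
Our results are asymptotic. The logarithmic factors are large, and we do not analyze rounding errors.

\subsection{Regularization hidden in the data}
In \cite{gos}, the tail of the spectrum is measured against $\lambda$, so a time budget limits how small $\lambda$ can be. Theorem~\ref{thm:main} allows any diagonal pd matrix $D\preceq A$ to play the role of $\lambda I$. If $D+E\preceq C\preceq t(D+E)$, then the same relation holds between $D+\lambda I+E$ and $C+\lambda I$. Hence $\kappa_k^\star\le t$ for every $\lambda>0$, and for such data $\lambda$ enters the resulting time bound only through $\log\Gamma$.

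\section{Related Work}
\paragraph{Low-rank preconditioning:}
Conjugate Gradient (CG) removes large eigenvalues at the price of one iteration each \cite{al}. The sketched preconditioner of \cite{gos} brought this effect to variance reduced methods. It was followed by \cite{mnsuw,ftu,dy,dmy,ds}. The guarantees in these works are stated in terms of the spectrum in the given coordinates. We use \cite{ds} as a subroutine. The shape of (\ref{eq:new}) is due to them, and our contribution is the passage from $\kappa_j(A)$ to $\kappa_j^\star$.

\paragraph{Optimal scaling:}
Minimizing the condition number by diagonal scaling is a classical problem \cite{fs,bauer}. Standardization is within a factor $d$ of $\kappa_0^\star$ \cite{sluis}. Optimal one-sided and two-sided scalings can be computed by semidefinite programming \cite{bm,qu}, which costs more than solving the system directly.

The closest earlier work is by Jambulapati et al.\ \cite{jlmsst}. They approximate $\kappa_0^\star$ within a constant factor using $\tO((\kappa_0^\star)^{1.5})$ products. They also use a homotopy, and they treat other structured families, such as Laplacians. Their guarantees do not allow outlying eigenvalues, and they scale either the rows or the columns. Do\u{g}an, Erg\"ur and Tsigaridas \cite{det} apply geodesically convex optimization to the Frobenius condition number. We know of no earlier solver whose running time is governed by $\kappa_k^\star$ for $k\ge1$, or by the best two-sided scaling.

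\paragraph{Diagonal plus low rank:}
Exact decomposition is NP-hard \cite{tvz}, and trace minimization recovers it under a coherence condition \cite{scpw}. Kelner et al.\ \cite{kkmr} study covariances that become well conditioned, apart from a few outliers, after an unknown rescaling. They compute a rescaling in polynomial time in order to improve the sample complexity of the Lasso.

\paragraph{Techniques:}
Convexity of the spectral norm under exponential scaling is known \cite{so}. The $\ell_\infty$ geometry is standard in matrix scaling \cite{cmtv,alow}. The idea of bounding second derivatives by excluding zeros from a complex sector appears in the sampling literature \cite{aasv}. We use the Frank--Wolfe method \cite{fw}, and we estimate diagonals by random projections as in \cite{ss}.

\section{Preliminaries}
\subsection{Notation and standard facts}
For a vector $c$, we write $e^c$ for the diagonal matrix with entries $e^{c_i}$. For a matrix $H$, $\diag(H)$ is the vector of its diagonal entries. The Courant--Fischer formula for the quotient $v^\top Av/v^\top Dv$ shows that, for $\alpha>0$,
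\begin{equation}\label{eq:mono}
D\succeq\alpha D'\ \Longrightarrow\ \lambda_i(A_D)\le\lambda_i(A_{D'})/\alpha\quad\text{for all }i,
\end{equation}
and that $\lambda_d(A_D)\ge\alpha$ if and only if $\alpha D\preceq A$.

If $\chi$ is convex on an interval, then $X\mapsto\tr\,\chi(X)$ is convex on the symmetric matrices with spectrum in that interval. The spectral norm of the exterior power $\wedge^jM$ is the product of the $j$ largest singular values of $M$. See \cite{bhatia} for both facts.

We also use Carath\'eodory's inequality. If $f(\zeta)=\sum_jf_j\zeta^j$ is holomorphic with $\mathrm{Re}\,f\ge0$ on $|\zeta|<\rho$, then
\begin{equation}\label{eq:cara}
|f_j|\le2\rho^{-j}\,\mathrm{Re}\,f_0\qquad(j\ge1).
\end{equation}

\subsection{Solvers for systems with few large eigenvalues}\label{sec:solvers}
\begin{theorem}\label{thm:solvers}
Let $H\in\R^{d\times d}$ be pd and let $0\le k<d$.
\begin{enumerate}
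\item \textbf{\cite{al}} CG finds an $\epsilon$-solution of $Hw=v$ in $k+O(\sqrt{\kappa_k(H)}\log(2/\epsilon))$ iterations. Each takes one product with $H$ and $O(d)$ other operations.
\item \textbf{\cite[Theorems 29 and 41]{ds}} Suppose that $H$ is given by its entries, or that $H=Z^\top Z$ and $v=Z^\top u$ for given $Z$ and $u$. With high probability, an $\epsilon$-solution can be found in time
\[
(\text{input size})+k^\omega+d\sum_{j=k}^{d-1}\sqrt{\kappa_j(H)},
\]
up to factors polylogarithmic in the dimensions, in $\kappa_0(H)$ and in $1/\epsilon$.
\end{enumerate}
\end{theorem}
The second item is the result of \cite{ds} with averaging exponent $1$ for regression and $1/2$ for pd systems. Their bound has $d^2/(d-k)$ in front of the sum. This is at most $2d$ when $k\le d/2$, and otherwise one may increase $k$ to $d-1$.

The failure probability can be reduced by repeating the solver at higher accuracy and keeping the answer with the smallest residual. We make polylogarithmically many calls, so we may assume that with probability $0.99$ all of them succeed.

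\section{Finding the Preconditioner}
\subsection{The benchmark}
We first justify the definition (\ref{eq:star}).

\begin{lemma}\label{lem:bench}
$\kappa_k^\star$ is the infimum of $\kappa_0(P^{-1/2}AP^{-1/2})$ over $P=D+E$, where $D$ is diagonal and pd, and $E\succeq0$ has rank at most $k$.
\end{lemma}
\begin{proof}
If $P\preceq A\preceq tP$, then $D\preceq A$, and $v^\top Av\le t\,v^\top Dv$ on $\ker E$. Hence $\kappa_k(A_D)\le t$.

Conversely, multiply $D$ by a scalar so that $\lambda_d(A_D)=1$, and let $(\mu_i,u_i)$ be the eigenpairs of $A_D$. Take $E=D^{1/2}\sum_{i\le k}(\mu_i-1)u_iu_i^\top D^{1/2}$. The preconditioned eigenvalues are then $1$, repeated $k$ times, and $\mu_{k+1},\ldots,\mu_d$.
\end{proof}

The best scalings for different ranks can be combined into a single scaling of bounded range.

\begin{lemma}\label{lem:avg}
For pairs $(k_\ell,t_\ell)$ as in Theorem~\ref{thm:red}, there is a diagonal matrix $D^\star$ with diagonal entries in $[1/(6m\Gamma),1]$ such that
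\[
\lambda_d(A_{D^\star})\ge3\qquad\text{and}\qquad\lambda_{k_\ell+1}(A_{D^\star})\le12\,m\,t_\ell\quad\text{for all }\ell .
\]
\end{lemma}
\begin{proof}
Choose $D_\ell$ with $\lambda_d(A_{D_\ell})=1$ and $\lambda_{k_\ell+1}(A_{D_\ell})\le2t_\ell$, and put
\[
D^\star=\frac1{3(m+1)}\Big(\Gamma^{-1}I+\sum_\ell D_\ell\Big).
\]
Each of the $m+1$ summands is at most $A$, so $3D^\star\preceq A\preceq I$. Also $D^\star\succeq I/(6m\Gamma)$ and $D^\star\succeq D_\ell/(6m)$. Now apply (\ref{eq:mono}).
\end{proof}

Taking the ranks $0,1,2,4,\ldots$, we see that one diagonal matrix satisfies $\kappa_{2k}(A_D)\le O(\log d)\,\kappa_k^\star$ for all $k$ simultaneously.

\subsection{A potential for outliers}
We treat the symmetric and nonsymmetric problems together. Let $B$ be a $d\times d$ matrix with $\Gamma^{-1}I\preceq B^\top B\preceq I$. For $z=(r,c)\in\R^d\times\R^d$ define
\[
M(z)=e^{r/2}Be^{c/2},\qquad G(z)=M(z)^\top M(z),\qquad G'(z)=M(z)M(z)^\top .
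\]
Let $\mu_1(z)\ge\cdots\ge\mu_d(z)>0$ be the common eigenvalues of $G(z)$ and $G'(z)$.

In the \emph{two-sided case}, both $r$ and $c$ vary. In the \emph{symmetric case}, we take $B=A^{1/2}$ and fix $r=0$. Then $G(z)=A_D$ for $D=e^{-c}$, and the algorithm uses neither $B$ nor $G'$.

For an even integer $p\ge2$ and a threshold $\tau\ge1$, let
\[
U_\tau(z)=\sum_{i=1}^d\log\big(1+(\mu_i(z)/\tau)^p\big),\qquad
V(z)=\sum_{i=1}^d\log\big(1+\mu_i(z)^{-p}\big).
\]
The first function penalizes eigenvalues above $\tau$, and the second penalizes eigenvalues below $1$.

\begin{lemma}\label{lem:convex}\textbf{(Convexity)}
$U_\tau$ and $V$ are convex functions of $z$.
\end{lemma}
\begin{proof}
For a nonzero square matrix $X$ and real vectors $u,v$, the matrix $X^\top X$ is similar to $(e^{-u}Xe^{-v})^\top(e^uXe^v)$. Comparing the spectral radius with the norm gives
\[
\|X\|^2\le\|e^{-u}Xe^{-v}\|\,\|e^uXe^v\| .
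\]
This holds for every $X$, so the continuous function $(u,v)\mapsto\log\|e^uXe^v\|$ is midpoint convex, and hence convex.

We have $\wedge^jM(z)=e^u(\wedge^jB)e^v$ with $u,v$ linear in $z$. Therefore $F_j(z)=\sum_{i\le j}\log\mu_i(z)$ is convex. For every real $s$, so is
\[
\sum_i(\log\mu_i(z)-s)_+=\max_{0\le j\le d}\,(F_j(z)-js).
\]
The function $\psi(x)=\log(1+e^{px})$ equals $\int\psi''(s)(x-s)_+\,ds$, and $\psi''\ge0$. Thus $U_\tau=\sum_i\psi(\log\mu_i-\log\tau)$ is convex. Finally, $V=U_1-pF_d$, and $F_d=\log\det G$ is affine in $z$.
\end{proof}

The next lemma is the main estimate. Its constant depends neither on the dimension nor on the thresholds.

\begin{lemma}\label{lem:smooth}\textbf{(Smoothness)}
Let $\Phi$ be a nonnegative linear combination of $V$ and of finitely many functions $U_\tau$. If $\|\Delta\|_\infty\le1/(4p)$, then
\[
\Phi(z+\Delta)\le\Phi(z)+\langle\nabla\Phi(z),\Delta\rangle+16p^2\|\Delta\|_\infty^2\,\Phi(z).
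\]
\end{lemma}
\begin{proof}
Assume $\Delta=(\Delta_r,\Delta_c)\ne0$. Put $M=M(z)$ and $\rho=1/(2p\|\Delta\|_\infty)\ge2$. For complex $\zeta$ with $|\zeta|<\rho$, consider the invertible matrix
\[
G_\zeta=e^{\zeta\Delta_c}M^\top e^{\zeta\Delta_r}M .
\]
For real $\zeta$, it is similar to $G(z+\zeta\Delta)$. If $G_\zeta v=\mu v$ with $v\ne0$, then
\[
(Mv)^*e^{\zeta\Delta_r}(Mv)=\mu\cdot v^*e^{-\zeta\Delta_c}v .
\]
Each of the two quadratic forms is a nontrivial nonnegative combination of nonzero numbers whose arguments are less than $1/(2p)$ in absolute value. Both are therefore nonzero and lie in that sector, so $|\arg\mu|<1/p$. It follows that $(\mu/\tau)^p$ and $\mu^{-p}$ have positive real parts.

Consequently, the holomorphic functions $\det(I+(G_\zeta/\tau)^p)$ and $\det(I+G_\zeta^{-p})$ have modulus at least $1$ on the disc. They are positive for real $\zeta$. Hence they have holomorphic logarithms with nonnegative real part, which equal $U_\tau(z+\zeta\Delta)$ and $V(z+\zeta\Delta)$ for real $\zeta$.

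Thus $\zeta\mapsto\Phi(z+\zeta\Delta)$ extends to a function $\sum_jf_j\zeta^j$ to which (\ref{eq:cara}) applies. At $\zeta=1$, the terms with $j\ge2$ contribute at most $2\Phi(z)\sum_{j\ge2}\rho^{-j}\le4\Phi(z)/\rho^2$.
\end{proof}

\subsection{Minimizing the potential}\label{sec:min}
Fix an integer $R\ge\log\Gamma$. Let $\cZ=\{z:\|z\|_\infty\le R\}$, with $r=0$ in the symmetric case. We are given $\gamma\in(0,1]$ and pairs $(k_\ell,\tau_\ell)$, $\ell\in[m]$, with $0\le k_\ell<d$. We assume that some $z^\star\in\cZ$ satisfies
\begin{equation}\label{eq:promise}
\mu_d(z^\star)\ge e^\gamma\qquad\text{and}\qquad\mu_{k_\ell+1}(z^\star)\le e^{-\gamma}\tau_\ell\quad\text{for all }\ell .
\end{equation}
In particular, $\tau_\ell\ge e^{2\gamma}$. Set $K=4mpR+1$ and $\Theta=8K$, where $p$ is the smallest positive even integer such that
\begin{equation}\label{eq:p}
(m+1)\,\Theta\,d\,e^{-\gamma p}\le1 .
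\end{equation}
Then $\gamma p\ge2$ and $p=O(\gamma^{-1}\log(dmR/\gamma))$. For $0<\theta\le\Theta$ define
\[
\Phi_\theta=\sum_{\ell=1}^ma_\ell\,U_{\tau_\ell}+\theta V,\qquad
a_\ell=\begin{cases}1/k_\ell&k_\ell\ge1,\\ \Theta&k_\ell=0.\end{cases}
\]
Algorithm~\ref{alg:scale} minimizes $\Phi_\theta$ for increasing values of $\theta$. In the symmetric case, gradients and updates involve only $c$.

\begin{algorithm}[t]
\caption{Spectral scaling}\label{alg:scale}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $R$, $\gamma$ and the pairs $(k_\ell,\tau_\ell)$
\STATE \textbf{Parameters:} $\eta=1/(1024\,p^2R^2K)$, $T=\lceil\eta^{-1}\log(8K)\rceil$
\STATE $z=0$
\FOR{$j=0,1,\ldots,\lceil\log_2(\Theta d)\rceil$}
\STATE $\theta=\min\{2^j/d,\Theta\}$
\FOR{$T$ steps}
\STATE Compute $g$ with $\|g-\nabla\Phi_\theta(z)\|_1\le1/(8R)$ (Lemma~\ref{lem:grad})
\STATE $z=(1-\eta)z-\eta R\,\sign(g)$
\ENDFOR
\ENDFOR
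\STATE \textbf{Output:} $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}\textbf{(Convergence)}
Assume (\ref{eq:promise}). As long as the vectors $g$ have the required accuracy, every iterate lies in $\cZ$ and satisfies $\Phi_\theta(z)\le4K$ and
\begin{equation}\label{eq:top}
\mu_i(z)<\tau_\ell\qquad\text{for all }\ell\text{ and all }i>6Kk_\ell .
\end{equation}
The output also satisfies $\mu_d(z)>1$ and $\Phi_\Theta(z)\le\min_\cZ\Phi_\Theta+1$.
\end{lemma}
\begin{proof}
On $\cZ$ all eigenvalues lie in $[e^{-3R},e^{2R}]$, so every summand of $U_{\tau_\ell}$ and of $V$ is at most $4pR$. At $z^\star$, all summands except the first $k_\ell$ of each $U_{\tau_\ell}$ are at most $e^{-\gamma p}$. Since $a_\ell k_\ell\le1$ and $a_\ell\le\Theta$, (\ref{eq:p}) gives $\min_\cZ\Phi_\theta\le K$ for every $\theta\le\Theta$. At $z=0$ all eigenvalues are at most $1$, so $\Phi_{1/d}(0)\le1+4pR\le K$.

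Fix $\theta$, let $z^\circ$ minimize $\Phi_\theta$ over $\cZ$, and let $\delta(z)=\Phi_\theta(z)-\Phi_\theta(z^\circ)$. Consider a step from $z\in\cZ$ with $\Phi_\theta(z)\le4K$. The point $s=-R\,\sign(g)$ minimizes $\langle g,\cdot\rangle$ over $\cZ$, and the next iterate is $z^+=z+\eta(s-z)\in\cZ$. By the accuracy of $g$ and Lemma~\ref{lem:convex},
\[
\langle\nabla\Phi_\theta(z),s-z\rangle\le\langle\nabla\Phi_\theta(z),z^\circ-z\rangle+\frac{2R}{8R}\le-\delta(z)+\frac14 .
\]
Since $\|z^+-z\|_\infty\le2\eta R\le1/(4p)$, Lemma~\ref{lem:smooth} yields
\[
\delta(z^+)\le(1-\eta)\delta(z)+\frac\eta4+256\,p^2R^2K\eta^2=(1-\eta)\delta(z)+\frac\eta2 .
\]
Hence $\Phi_\theta(z^+)\le\max\{\Phi_\theta(z),K+\frac12\}\le4K$, and after $T$ steps $\delta\le\frac12+4Ke^{-\eta T}\le1$. The next value of $\theta$ is at most twice as large. The next stage therefore starts with potential at most $2(K+1)\le4K$, and the bound persists.

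Each eigenvalue $\mu_i\ge\tau_\ell$ contributes at least $a_\ell\log2$ to the potential, so there are at most $6K/a_\ell$ of them. This number is $6Kk_\ell$ if $k_\ell\ge1$, and it is less than $1$ if $k_\ell=0$. This proves (\ref{eq:top}). For $\theta=\Theta$, the same count shows that no eigenvalue is at most $1$.
\end{proof}

\subsection{Sketched gradients}
Let $h(x)=x^p/(1+x^p)$. Since $\partial G/\partial c_i=\frac12(e_ie_i^\top G+Ge_ie_i^\top)$, the derivative of $\tr f(G)$ in $c_i$ is the $i$-th diagonal entry of $Gf'(G)$. Therefore
\begin{equation}\label{eq:grad}
\nabla_cU_\tau=p\,\diag(h(G/\tau)),\qquad\nabla_cV=-p\,\diag(h(G^{-1})).
\end{equation}
The gradients in $r$ are given by the same formulas with $G'$ in place of $G$. We estimate these diagonals by applying square roots to random vectors.

\begin{lemma}\label{lem:sqrt}
Let $G$ be pd, $\tau>0$ and $\epsilon_1\in(0,1/2)$. There is $J=O(p^2\log p+p\log(1/\epsilon_1))$ such that, for any $v$, the vectors $h(G/\tau)^{1/2}v$ and $h(\tau G^{-1})^{1/2}v$ can be computed within error $\epsilon_1\|v\|$ from $e^{-O(J)}$-solutions of $J$ systems with matrix $G+\tau I$. The remaining work is $d\cdot\poly(J)$.
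\end{lemma}
This is a standard polynomial approximation argument, which we give in the appendix.

\begin{lemma}\label{lem:grad}
Let $\xi\in(0,1)$ and suppose that $\Phi_\theta(z)\le4K$. With probability $1-\xi$, we can compute $g$ with $\|g-\nabla\Phi_\theta(z)\|_1\le1/(8R)$ from $e^{-Q'}$-solutions of $Q'$ systems and $O(Q'd)$ other operations, where $Q'=\poly(K,\log(d/\xi))$. The matrices of these systems are $G(z)+\tau I$ with $\tau\in\{1,\tau_1,\ldots,\tau_m\}$ and, in the two-sided case, also $G'(z)+\tau I$.
\end{lemma}
\begin{proof}
By (\ref{eq:grad}), the gradient is assembled from at most $2(m+1)$ terms $\pm\alpha\,\diag(X)$. Each has $0\preceq X\preceq I$ and $0<\alpha\le p\Theta$. Since $h(x)\le\log(1+x^p)$, the sum of $\alpha\,\tr X$ over all terms is at most $2p\,\Phi_\theta(z)\le8pK$.

Draw independent vectors $v_1,\ldots,v_S\sim\mathcal N(0,I)$, and estimate $X_{ii}$ by $\frac1S\sum_s(X^{1/2}v_s)_i^2$. This estimate is distributed as $X_{ii}\chi_S^2/S$, and
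\[
\Pr\big(|\chi_S^2/S-1|>\epsilon_0\big)\le2e^{-S\epsilon_0^2/8}\qquad(0<\epsilon_0\le1).
\]
Take $\epsilon_0=1/(128pKR)$ and $S=O(\epsilon_0^{-2}\log(dm/\xi))$. With probability $1-\xi$, all the estimates have relative error at most $\epsilon_0$, and also $\frac1S\sum_s\|v_s\|^2\le2d$. The total $\ell_1$ error from sampling is then at most $8pK\epsilon_0=1/(16R)$.

We replace each $u=X^{1/2}v_s$ by the approximation $\tilde u$ of Lemma~\ref{lem:sqrt}. We have
\[
\sum_i|\tilde u_i^2-u_i^2|\le\|\tilde u-u\|\,\|\tilde u+u\|\le3\epsilon_1\|v_s\|^2 .
\]
This adds at most $12(m+1)p\Theta d\,\epsilon_1$ to the $\ell_1$ error. We choose $\epsilon_1$ to make this quantity $1/(16R)$.
\end{proof}

\begin{theorem}\label{thm:scale}
Assume (\ref{eq:promise}). There is $Q_0=\poly(m,R,1/\gamma,\log d)$ such that, with probability at least $0.99$, the conclusions of Lemma~\ref{lem:descent} hold, and Algorithm~\ref{alg:scale} uses only $e^{-Q_0}$-solutions of at most $Q_0$ systems and $O(Q_0d)$ other operations. The matrix $H$ of each of these systems, and the final matrix $H=G(z)$, satisfy
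\[
\kappa_{6Kk_\ell}(H)\le2\tau_\ell\quad\text{for all }\ell,\qquad\kappa_0(H)\le e^{5R}.
\]
\end{theorem}
\begin{proof}
There are $O(T\log(\Theta d))$ steps. Apply Lemma~\ref{lem:grad} with fresh randomness in each step, and take a union bound. Its hypothesis holds by Lemma~\ref{lem:descent} up to the first failure.

Each system has eigenvalues $\mu_i+\tau$ with $\tau\ge1$. For $i>6Kk_\ell$, (\ref{eq:top}) gives $(\mu_i+\tau)/(\mu_d+\tau)\le1+\tau_\ell$. For the final matrix, use $\mu_d>1$ instead. The last bound holds because $\mu_i\in[e^{-3R},e^{2R}]$.
\end{proof}

\subsection{Controlling the rank}
Theorem~\ref{thm:scale} allows $6Kk_\ell$ outliers. In the symmetric case, the output is better than this bound suggests. Mixing in a small multiple of $D^\star$ barely raises the first $k_\ell$ eigenvalues, while it pushes all the others below the threshold. Since the output nearly minimizes the potential, those other eigenvalues cannot have contributed much.

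\begin{proof}\textbf{(of Theorem~\ref{thm:red})}
Run the symmetric case of Algorithm~\ref{alg:scale} with
\[
R=\lceil\log(6m\Gamma)\rceil,\qquad\tau_\ell=72m^2t_\ell/\gamma .
\]
The matrix $D^\star$ of Lemma~\ref{lem:avg} satisfies (\ref{eq:promise}). Theorem~\ref{thm:scale} gives the second assertion, and it shows that the output $A_D$ satisfies (\ref{eq:easy}) as well.

For the first assertion, regard $\Phi=\Phi_\Theta$ as a function of $D=e^{-c}$. Put
\[
\beta=\frac\gamma{2m},\qquad D'=(1-\beta)D+\beta D^\star .
\]
The diagonal entries of $D'$ lie in $[e^{-R},e^R]$, so $\Phi(D)\le\Phi(D')+1$. Let $\mu_i$ and $\mu_i'$ be the eigenvalues of $A_D$ and $A_{D'}$. We bound $\Phi(D')$ in three parts.

For $i\le k_\ell$, (\ref{eq:mono}) gives $\mu_i'\le\mu_i/(1-\beta)\le e^{2\beta}\mu_i$. The corresponding summand of $U_{\tau_\ell}$ grows by at most $2\beta p$. After weighting, the total growth is at most $2\beta pm=\gamma p$.

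For $i>k_\ell$, (\ref{eq:mono}) gives $\mu_i'\le12mt_\ell/\beta=\tau_\ell/3$. The corresponding summand at $D'$ is at most $e^{-\gamma p}$.

Finally, $V(D)=\tr\,\chi(A^{-1/2}DA^{-1/2})$ with $\chi(x)=\log(1+x^p)$. This function is convex on $[0,1]$, because
\[
\chi''(x)=\frac{p\,x^{p-2}(p-1-x^p)}{(1+x^p)^2}.
\]
Both $D$ and $D^\star$ are at most $A$. Hence $V(D')\le(1-\beta)V(D)+\beta V(D^\star)\le V(D)+de^{-\gamma p}$.

Let $\Sigma=\sum_\ell a_\ell\sum_{i>k_\ell}\log(1+(\mu_i/\tau_\ell)^p)$. The three bounds and (\ref{eq:p}) give $\Phi(D')\le\Phi(D)-\Sigma+\gamma p+1$. Therefore
\[
\Sigma\le\gamma p+2\le2\gamma p .
\]
Fix $\ell$ and let $k'=\lfloor(1+\gamma)k_\ell\rfloor$. We may assume $k'<d$. If $k_\ell\ge1$, there are more than $\gamma k_\ell$ indices with $k_\ell<i\le k'+1$. If $\mu_{k'+1}$ exceeded $e^2\tau_\ell$, each of them would contribute more than $2p/k_\ell$ to $\Sigma$, which is impossible. If $k_\ell=0$, then $\mu_1<\tau_\ell$ by (\ref{eq:top}). Since $\mu_d>1$, in both cases $\kappa_{k'}(A_D)\le e^2\tau_\ell\le600m^2t_\ell/\gamma$.
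\end{proof}

\subsection{The complete solver}
It remains to choose the targets without knowing the numbers $\kappa_j^\star$. A single number, the time budget, determines all of them.

\begin{proof}\textbf{(of Theorem~\ref{thm:main})}
We first check that the second solver of Theorem~\ref{thm:solvers} applies to $H=A_D+\tau I$ for $\tau\ge0$. If $A$ is given by its entries, we form $H$ directly. For (\ref{eq:ridge}), we follow \cite{gos} and treat the regularizer as $d$ extra examples. Then $H=Z^\top Z$, where $Z$ consists of the $n$ rescaled examples and an invertible diagonal block. Every $v$ equals $Z^\top u$ for a vector $u$ supported on that block, and the input size is $O(N+d)$.

Let $W^\star$ be the minimum in (\ref{eq:new}), attained at $k$. Note that $\frac34d^2\le W^\star\le d^\omega+d$. Suppose that we are given a budget $W\ge\max\{W^\star,d^2\}$, and let $k_0=\lfloor W^{1/\omega}\rfloor$, so that $k_0\ge k$.

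If $2k_0\ge d$, Theorem~\ref{thm:solvers} with rank $d-1$ solves the system in time $\tO(N+W)$. Otherwise, take
\[
k_\ell=2^\ell k_0,\qquad t_\ell=\Big(\frac{2W}{d\,k_\ell}\Big)^2\qquad\text{for all }\ell\ge1\text{ with }k_\ell<d .
\]
There are $m\le\log_2d$ such pairs. They are valid targets, since $\kappa_j^\star$ is nonincreasing in $j$ and therefore
\[
\frac{k_\ell}2\sqrt{\kappa^\star_{k_\ell}}\le\sum_{j=k_\ell/2}^{k_\ell}\sqrt{\kappa_j^\star}\le\frac Wd .
\]

Apply Theorem~\ref{thm:red} with $\gamma=1$. Then solve $A_Du=D^{-1/2}b$ to accuracy $\epsilon/\Gamma$ and return $w=D^{-1/2}u$. All the matrices $H$ involved satisfy (\ref{eq:easy}). For $2Qk_0\le j<d$, the largest $k_\ell$ with $Qk_\ell\le j$ is at least $j/(2Q)$. Hence
\[
\sqrt{\kappa_j(H)}\le\frac{4Q^{3/2}W}{d\,j}.
\]
Summing over $j$, we see that Theorem~\ref{thm:solvers} with rank $\min\{2Qk_0,d-1\}$ solves each system in time $\tO(N+W)$. Since $Q=\tO(1)$, the whole run has the same bound.

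To remove the knowledge of $W^\star$, try $W=d^2,2d^2,4d^2,\ldots$. Abort a run when it exceeds its time bound, and accept $w$ when $\|Aw-b\|\le\epsilon\Gamma^{-1/2}\|b\|$. Every accepted vector is an $\epsilon$-solution, and every $(\epsilon/\Gamma)$-solution is accepted. The first budget that is at least $W^\star$ succeeds with probability at least $9/10$. This proves (\ref{eq:new}).

For the bound on products, try $q=1,2,4,\ldots$ with the single pair $(\min\{q,d-1\},q^2)$, and use CG. The pair is valid once $q\ge\min_k\{k+\sqrt{\kappa_k^\star}\}$. By (\ref{eq:easy}), each system then takes $\tO(q)$ iterations.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:two})}
We have $\Gamma^{-5}\le\sigma_d^2\le\Gamma^4$. Define $z^\star$ by $e^{r^\star}=D_1^2$ and $e^{c^\star}=e^\gamma D_2^2/\sigma_d^2$. Then $z^\star\in\cZ$ for $R=\lceil1+7\log\Gamma\rceil$, and $\mu_i(z^\star)=e^\gamma\sigma_i^2/\sigma_d^2$. Thus, whenever $t_\ell\ge\sigma_{k_\ell+1}^2/\sigma_d^2$ for all $\ell$, condition (\ref{eq:promise}) holds with $\tau_\ell=e^{2\gamma}t_\ell$.

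The two-sided case of Theorem~\ref{thm:scale} now gives (\ref{eq:easy}) for every system that is solved, and for the final matrix $M^\top M$. The systems have the form required by Theorem~\ref{thm:solvers}, with $Z$ obtained by stacking $M$ or $M^\top$ on $\sqrt\tau I$.

For the first task, choose the targets as in the previous proof, with $\sigma_{j+1}^2/\sigma_d^2$ in place of $\kappa_j^\star$. At the end, compute an $(\epsilon e^{-R})$-solution $u$ of $M^\top Mu=M^\top e^{r/2}b$ and return $w=e^{c/2}u$. Then $\|Bw-b\|\le\epsilon\|b\|$, which we also use as the acceptance test.

For the second task, use the single pair $(k_1,t_1)=(0,t^2)$. By Lemma~\ref{lem:descent}, the output satisfies $1<\mu_d\le\mu_1<e^{2\gamma}t^2$. Each system has condition number $O(t^2)$. Solving the systems by CG gives the bound on products, and solving them with rank $d-1$ in Theorem~\ref{thm:solvers} gives the time bound.
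\end{proof}

\section{The Gain of Joint Preconditioning}\label{sec:gain}
We close with two examples. We omit the normalization $A\preceq I$, which affects none of the ratios.

\subsection{Neither ingredient suffices alone}
Let $d\ge6$ be divisible by $3$. Let $\Psi$ be a diagonal matrix whose first $d/3$ diagonal entries are $1$, whose last $d/3$ are $d^{-2}$, and whose remaining ones lie anywhere in between. Let $A$ be any symmetric matrix with
\[
\Psi+\mathbf1\mathbf1^\top\preceq A\preceq2(\Psi+\mathbf1\mathbf1^\top).
\]
For $v=e_{d-1}-e_d$ we have $v^\top Av\le4/d^2$.
\begin{itemize}
\item \emph{Low rank alone.} Since $\lambda_{d/3}(A)\ge1$ and $\lambda_d(A)\le2/d^2$, we have $\kappa_k(A)\ge d^2/2$ for all $k<d/3$.
\item \emph{Standardization, then low rank.} The diagonal of $A$ lies in $[1,4]$. Standardizing therefore changes each $\kappa_k$ by a factor of at most $4$.
\item \emph{Diagonal alone.} If $D\preceq A$, one of its last two diagonal entries is at most $2/d^2$, whereas $A_{ii}\ge1$. Hence $\kappa_0^\star\ge d^2/2$.
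\end{itemize}
Thus (\ref{eq:old}) is $\Omega(d^\omega)$ with or without standardization, and the bounds for CG and for \cite{jlmsst} are $\Omega(d)$ products. On the other hand, $\kappa_1^\star\le2$. Theorem~\ref{thm:main} solves the system in time $\tO(d^2)$, or with $\tO(1)$ products.

\subsection{Factor models}
Let $x_1,\ldots,x_n$ be independent samples from $\mathcal N(0,\Psi+E)$, where $\Psi$ is any diagonal pd matrix, $E\succeq0$ has rank $k$, and $n\ge64d$. Standard bounds on the singular values of Gaussian matrices \cite{dsz} show that, with probability at least $1-2e^{-d/2}$,
\[
\tfrac9{16}(\Psi+E)\preceq C\preceq\tfrac{25}{16}(\Psi+E).
\]
On this event $\kappa_k^\star<3$ for every $\lambda>0$. Ridge regression with arbitrary labels therefore takes time $\tO(nd+k^\omega)$. The noise levels, the factor loadings and $\lambda$ affect only the logarithmic factors.

\appendix
\section{Omitted Proofs}
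\begin{proof}\textbf{(of Lemma~\ref{lem:sqrt})}
The matrix $Y=I-2\tau(G+\tau I)^{-1}$ is symmetric, with spectrum in $(-1,1)$, and $G/\tau=(I+Y)(I-Y)^{-1}$. Hence $h(G/\tau)^{1/2}=\phi(Y)$ and $h(\tau G^{-1})^{1/2}=\phi(-Y)$, where
\[
\phi(y)=\frac{(1+y)^{p/2}}{\sqrt{q(y)}},\qquad q(y)=(1+y)^p+(1-y)^p .
\]
Since $p$ is even, $q$ has degree $p$ and leading coefficient $2$. Its roots are $\mathrm i\tan((2j+1)\pi/(2p))$ for $0\le j<p$. They are all at distance at least $\pi/(2p)$ from the real line. On the strip $|\mathrm{Im}\,y|\le1/p$ we therefore have $|q(y)|\ge(2p)^{-p}$, and $\phi$ is holomorphic there.

The Bernstein ellipse with parameter $\varrho=1+1/p$ lies in this strip and in the disc $|y|\le2$. Inside it, $|\phi|\le(6p)^{p/2}$. By Bernstein's theorem \cite[Theorem 8.2]{tref}, the Chebyshev series of $\phi$ truncated at degree $J$ has error at most $2(6p)^{p/2}\varrho^{-J}/(\varrho-1)$ on $[-1,1]$. This is at most $\epsilon_1/2$ for some $J=O(p^2\log p+p\log(1/\epsilon_1))$, which we take to be at least $\log(1/\epsilon_1)$.

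Since $|\phi|\le1$ on $[-1,1]$, its Chebyshev coefficients are at most $2$ in absolute value. The absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. For the truncated series, written in the monomial basis, this sum is therefore at most $3^{J+1}$.

Since $G+\tau I\succeq\tau I$, an $\epsilon'$-solution of a system with right-hand side $u$ has Euclidean error at most $\epsilon'\|u\|/\tau$. It thus gives $Yu$ within error $2\epsilon'\|u\|$. Take $\epsilon'=\epsilon_1/(8J3^{J+1})=e^{-O(J)}$. Then $J$ successive solves give every $Y^jv$, $j\le J$, within error
\[
\big((1+2\epsilon')^J-1\big)\|v\|\le4J\epsilon'\|v\| .
\]
Evaluating the polynomial at $Y$ or at $-Y$ from these vectors adds an error of at most $3^{J+1}\cdot4J\epsilon'\|v\|=\epsilon_1\|v\|/2$.
\end{proof}

\end{document}
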